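# MONITORING LOCAL SENSITIVITY OF DECISION TREE ENSEMBLES IN FIXED DIMENSION: A TIGHT TRADE-OFF FOR (MAX,+) MONITORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A white-box monitor for a decision tree ensemble (DTE) checks, for each input of a stream, whether perturbing $k$ designated features can change the prediction. Each check is hard, but the model never changes. We ask how much of the work can be done in advance. Consider DTEs with $n$ leaves, arbitrary depth and a fixed number $d\ge2$ of features. For every rational $0\le t<k/2$, we give a deterministic monitor that answers each input in time $n^{t+o(1)}$ after preprocessing in time $n^{\pi+o(1)}$, where

$$\pi=\frac d2+\max_{q\in\{1,\dots,k\}}\frac{(d-2q)_+\,(q-2t)_+}{2q}.$$

We prove unconditionally that $\pi$ is optimal, already at depth two, among *(max,+) monitors*. These compute the extreme score by maxima and sums, without branching on leaf values. Whenever $\pi>d/2$, they also need $n^{\pi-o(1)}$ memory, however long they preprocess. For $d\ge3$, the exponent $\pi$ is optimal among all combinatorial monitors, under the combinatorial clique hypothesis. When every feature may vary, preprocessing in time $n^{d/2+o(1)}$, the classical cost of a single check, gives latency at most $n^{(d-1)/4+o(1)}$. This halves the query exponent of the Overmars–Yap partition.

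## 1 INTRODUCTION

A deployed decision tree ensemble is trained once and then classifies a long stream of inputs. A runtime monitor watches this stream and flags fragile decisions. The black-box monitor of Gupta et al. (2025) compares each input with earlier ones, so it sees a violation only if both of its endpoints occur. Anonymous (2027) removes this limitation with *local sensitivity*. For each input $v$, their monitor searches the model for a nearby point of another class that differs from $v$ only on a set $\mathcal S$ of $k$ features. They prove that one such check is W[1]-hard in $k$, and their monitor solves a new mixed-integer program for every input.

The hardness of one check does not determine the cost of monitoring. All checks concern the same model, so a monitor can prepare before the first input arrives. What matters in deployment is the *latency*, the time spent on each input, and the preprocessing and memory needed to achieve it.

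In this paper, we determine the trade-off between preprocessing and latency for (max,+) monitors, for every fixed number $d\ge2$ of features. It has an unusual shape. Suppose that all features may vary. With preprocessing polynomially below $n^{d/2}$, the latency exponent stays at $d/2$. At $n^{d/2}$ it drops abruptly to at most $(d-1)/4$. Reducing it further to $t$ costs a preprocessing exponent of roughly $d-2\sqrt{dt}+2t$, and reducing it to zero costs exactly $d-1$. Our main contributions, all for fixed $d\geq 2$ and rational $0\le t<k/2$, are:

- We give a monitor for DTEs of any depth, with preprocessing $n^{\pi+o(1)}$ and latency $n^{t+o(1)}$ (Theorem 8).
- We prove a matching unconditional lower bound for (max,+) monitors. It also bounds their memory whenever $\pi>d/2$ or $k\le d/2$ (Theorem 2).
- For $d\ge3$, we prove a matching preprocessing bound for all combinatorial monitors, under the combinatorial clique hypothesis (Theorem 3).
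- We apply the same data structure to explanations and to range queries for Klee's measure problem (Section 6).

The lower bounds do not cover algebraic methods such as fast matrix multiplication.

**Related Work.** Kantchelian et al. (2016) proved that robustness verification for DTEs is NP-hard, and Chen et al. (2019) treated leaves as weighted boxes. In that view, one local sensitivity check is a weighted depth problem for boxes in $\mathbb R^k$. For $k\ge2$ it takes time $\tilde O(n^{k/2})$ (Overmars & Yap, 1991; Chan, 2013). A reduction from clique shows that this is conditionally optimal for combinatorial algorithms (Chan, 2010).

Monitoring is the range query version of this problem. The Overmars–Yap partition has $O(n^{d/2})$ cells and breaks a query into $\tilde O(n^{(d-1)/2})$ pieces. It underlies the work on grid range problems, which also allows updates (Lau & Ritossa, 2021; di Gravina & Di Gregorio, 2026). At the other extreme, tabulating all regions takes time $\tilde O(n^d)$ and gives polylogarithmic queries. We improve both exponents for the static problem. To our knowledge, no tight trade-off was known for general $d$. Trade-offs for related set intersection problems are studied by Goldstein et al. (2017).

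We borrow several ideas. Cells in which each box cuts at most one side are due to Overmars & Yap (1991), and balancing cuts by counting faces follows Chan (2013). The new algorithmic ingredient is a family of tables that become coarser in some features as they become finer in others. Programs over $(\max,+)$ are a standard model of dynamic programming (Jerrum & Snir, 1982; Jukna, 2015). Our unconditional bound combines the Sidon set method (Schnorr, 1976; Gashkov & Sergeev, 2012) with covering arguments from range searching (Yao, 1985; Chazelle, 1990), applied to a new multiscale instance. Dividing a clique between queries and a data structure is a known technique; see Jin & Xu (2022).

## 2 PRELIMINARIES

We write $z_+=\max(z,0)$. The number $d\ge2$ of features is a constant, on which asymptotic notation may depend, and $\tilde O$ hides powers of $\log n$. Arithmetic operations and comparisons have unit cost.

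**Decision Tree Ensemble.** The features are $\mathcal F=\{1,\dots,d\}$ and the inputs are points of $\mathbb R^d$. A decision tree has tests $x_i<\theta$ at its internal nodes and real values at its leaves. A DTE $\mathcal E$ is a list of trees, and $n$ is their total number of leaves. The *score* $\mathcal E^{\mathsf{raw}}(x)$ is the sum of the values of the leaves that $x$ reaches. The class $\mathcal E(x)$ is $1$ if the score is nonnegative, and $0$ otherwise.

**Local Sensitivity.** For $\mathcal S\subseteq\mathcal F$, the neighbourhood $\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$ consists of the points $x$ with $|x_i-v_i|\le\varepsilon$ for $i\in\mathcal S$ and $x_i=v_i$ otherwise. We write $k=|\mathcal S|\ge1$. Following Anonymous (2027), $\mathcal E$ is *locally $(g,\mathcal S,\varepsilon)$-sensitive at $v$* if some $x$ in this neighbourhood has $\mathcal E(x)\ne\mathcal E(v)$, and the sigmoids of the scores of $x$ and $v$ are both at least $g$ away from $1/2$. We assume that $g$ is supplied as the equivalent threshold on scores. Sensitivity is therefore decided by the score of $v$ and the maximum and minimum scores on its neighbourhood.

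## 3 MONITORS FOR DTES

**Definition 1 (Monitor).** A *monitor* receives $(\mathcal E,\mathcal S,g,\varepsilon)$ and preprocesses it. It then receives inputs one at a time and decides local sensitivity at each. Its *latency* is its worst-case time per input.

To prove unconditional bounds, we restrict how a monitor handles leaf values. Its use of the thresholds is unrestricted.

**Definition 2 ((max,+) Monitor).** Fix the tests of $\mathcal E$, the set $\mathcal S$ and $\varepsilon$, and regard the leaf values as variables. A *program* is a sequence of *gates*. Each gate is an integer linear combination of leaf values, the constant $-\infty$, or the maximum or sum of two earlier gates. A *(max,+) monitor* consists of:

- a preprocessing program, some of whose gates are *stored*; and
- for each input $v$, a query program, which may also have gates that read stored gates. For all real leaf values, its last gate equals the maximum score on $\mathsf{Nbd}_{\mathcal S,\varepsilon}(v)$.

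Its *preprocessing* is the length of the first program, its *memory* is the number of stored gates, and its *latency* is the greatest length of a query program.

The minimum score is obtained by running the same programs on the negated leaf values. The model includes the computation of the maximum by enumerating regions, by variable elimination, and by the Overmars–Yap partition.

For monitors that branch on leaf values, we use a standard assumption (Abboud et al., 2015). As usual, "combinatorial" is an informal term that excludes fast matrix multiplication.

**Combinatorial Clique Hypothesis.** For all $K\ge3$ and $\delta>0$, no combinatorial algorithm detects a $K$-clique in a graph with $V$ vertices in time $O(V^{K-\delta})$.

**The Trade-off.** For rational $0\le t<k/2$, define

$$\pi=\pi(d,k,t)=\frac d2+\max_{q\in\{1,\dots,k\}}\frac{(d-2q)_+(q-2t)_+}{2q}.$$

**Example 1.** For $d=k=8$, the values are as follows. At $t=4$, no preprocessing is needed.

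| Latency exponent $t$ | $0$ | $1/2$ | $1$ | $3/2\le t<4$ |
|---|---|---|---|---|
| Preprocessing exponent $\pi$ | $7$ | $5$ | $13/3$ | $4$ |

Both sides of the trade-off arise from $q$ features resolved into $n^\nu$ values each and $d-q$ features resolved into $n^{1-\nu}$ values each. The number of combinations has exponent

$$\psi(q,\nu)=q\nu+(d-q)(1-\nu)=\frac d2+(d-2q)\Big(\frac12-\nu\Big).$$

**Lemma 1.** $\pi=\sup\{\psi(q,\nu): q\in\{1,\dots,k\},\ t/q<\nu\le1/2\}$.

*Proof.* The range of $\nu$ is nonempty exactly when $q>2t$, which holds for $q=k$. For such $q$, the supremum over $\nu$ is $d/2+(d-2q)_+(1/2-t/q)$. Every $q\le2t$ contributes zero to the maximum that defines $\pi$. □

## 4 HARDNESS OF MONITORING

Both lower bounds use the following layout, with $\varepsilon=1$. Choose $q\le k$ features of $\mathcal S$ as *search features*. The other $p=d-q$ features are *context features*.

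- A context feature encodes an integer $a\ge0$ by the interval $[3a,3a+3)$. Inputs are placed at the midpoint, so perturbation does not change the encoded value.
- A search feature encodes $y\in\{0,\dots,m-1\}$ by the interval $[y/m,(y+1)/m)$. The first and last intervals are extended to $-\infty$ and $+\infty$. Inputs are placed at $0$, so perturbation reaches every value.

Let $v_a$ be the input with context values $a=(a_1,\dots,a_p)$. A term $w\,[x_i\in I]\,[x_j\in J]$, for half-open intervals $I$ and $J$, expands into at most four terms $\pm w\,[x_i\ge\theta]\,[x_j\ge\theta']$. It is therefore computed by at most four trees of depth at most two. This is the gadget of Anonymous (2027).

**Theorem 2.** Fix $d\ge2$, $1\le k\le d$ and a rational $0\le t<k/2$. There are DTEs of depth two on which every (max,+) monitor with latency $n^{t+o(1)}$ has preprocessing at least $n^{\pi-o(1)}$. If $\lfloor2t\rfloor+1\le d/2$, there are such DTEs on which it also has memory at least $n^{\pi-o(1)}$, whatever its preprocessing.

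The condition on memory holds whenever $\pi>d/2$ or $k\le d/2$.

*Proof (sketch).* Give each context value $L$ bits. For every $s$, let the first $s$ bits of each search value interact with the first $L-s$ bits of each context value. A stored maximum over many search points must compare points that differ in an early bit. It is then useful only for contexts that share long prefixes, and there are few of these. Low latency forces a monitor to use such maxima, so it must store many. The full proof is in Appendix A. □

**Theorem 3.** Fix $d\ge3$, $1\le k\le d$, a rational $0\le t<k/2$ and $\delta>0$. Under the Combinatorial Clique Hypothesis, no combinatorial monitor has preprocessing time $O(n^{\pi-\delta})$ and latency $n^{t+o(1)}$. This holds even for $g=0$ and depth-two DTEs with leaf values in $\{-1,0,1\}$.

*Proof.* Suppose that such a monitor exists. Since $\pi\ge3/2$, Lemma 1 gives $q$ and a rational $\nu\in(t/q,1/2]$ with $\psi(q,\nu)>\max(1,\pi-\delta)$. Write $\nu=m_2/(m_1+m_2)$ with integers $m_1\ge m_2\ge1$, and put

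$$K=pm_1+qm_2=(m_1+m_2)\,\psi(q,\nu).$$

Take a graph with $V$ vertices. Context values encode $m_1$-tuples of vertices. Nonzero search values encode $m_2$-tuples, and the search value $0$ is a dummy. Two values are *compatible* if neither is a dummy and their tuples together list distinct, pairwise adjacent vertices. For each pair of features that includes a search feature, add a term of weight $-1$ for each incompatible pair of values. The resulting DTE has $n=O(V^{m_1+m_2})$ leaves.

A point with valid context values has class $1$ exactly when no term applies. Each $v_a$ has class $0$, because its search values are dummies. Suppose that $a$ lists a clique on $pm_1$ vertices. Then the DTE is sensitive at $v_a$ exactly when this clique extends to a $K$-clique. Feeding all such $v_a$ to the monitor detects a $K$-clique in time

$$O\big(V^{(m_1+m_2)\max(1,\pi-\delta)}\big)+V^{pm_1+(m_1+m_2)t+o(1)}.$$

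The first exponent is below $K$ by the choice of $\nu$. The second is below $K$ because $t<q\nu$. □

## 5 ALGORITHMS FOR MONITORING

We now construct a monitor that meets these bounds. It decomposes a neighbourhood into $n^{o(1)}$ pieces and evaluates each from a table of size $n^{t+o(1)}$. The proofs of Lemmas 4 to 7 are in Appendix A.

**Boxes and Walls.** Discard the unreachable leaves. Every remaining leaf is a box $b=\prod_i b_i$ with half-open sides and a weight $w_b$. The two endpoints of $b_i$, possibly infinite, are its *walls* in dimension $i$.

Sort the $2n$ walls of each dimension, breaking ties arbitrarily. They separate $N=2n+1$ *positions*. A real number lies in the position just after all walls whose value is at most that number. Set $u_i(\xi)=0$ if some real number lies in position $\xi$ of dimension $i$, and $u_i(\xi)=-\infty$ otherwise. We now regard boxes as subsets of $\{1,\dots,N\}^d$, and call any product of intervals of positions a *cell*. Our task is to compute

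$$\mathsf{Max}(R)=\max_{x\in R}\Big(\sum_i u_i(x_i)+\sum_{b\ni x}w_b\Big)$$

for cells $R$ whose sides outside $\mathcal S$ are single positions.

A wall is *inside* an interval if it lies between two of its positions. A box *cuts* an interval $I$ of dimension $i$ if one of its walls in that dimension is inside $I$. If it does not, then $I$ is contained in $b_i$ or disjoint from it.

We use range trees (Bentley, 1980) on the wall coordinates. After $\tilde O(n)$ preprocessing, they count the points in an orthogonal range, or add up their weights, in time $\tilde O(1)$. They list these points in time $\tilde O(1)$ each. Weights are never subtracted.

**Short Lines.** For intervals $J\subseteq I$ of dimension $i$ and a point $z$, let $\mathcal B$ be the set of boxes that cut $I$ and satisfy $z_j\in b_j$ for all $j\ne i$. Define

$$\mathsf{Line}_i(I,J;z)=\max_{\xi\in J}\Big(u_i(\xi)+\sum_{b\in\mathcal B,\ \xi\in b_i}w_b\Big),\qquad \mathsf{Cov}_i(I,J;z)=\sum_{b\in\mathcal B,\ J\subseteq b_i}w_b.$$

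The boxes in $\mathsf{Cov}$ form $O(1)$ disjoint orthogonal ranges of wall coordinates, so it is computed in time $\tilde O(1)$.

**Lemma 4.** For any $M\ge1$, after $\tilde O(nM^{d-2})$ preprocessing, every value $\mathsf{Line}_i(I,J;z)$ with $|J|\le M$ can be computed in time $\tilde O(1)$.

Let $\rho=2^{\lceil\sqrt{\log_2 n}\rceil}$, and let $h$ be the least integer with $\rho^{2h}>4n$. Then $\rho^{2h}=n^{1+o(1)}$, while $\rho$ and $2^{O(h)}$ are $n^{o(1)}$. We apply Lemma 4 with $M=\rho^h$, at cost $n^{d/2+o(1)}$.

**Splitting Cells.** For a cell $\Gamma$ and $i\ne j$, let $c_{ij}(\Gamma)$ count the pairs of walls of a common box, one inside $\Gamma_i$ and the other inside $\Gamma_j$. We say that $\Gamma$ *has rank* $\lambda\in\mathbb N^d$ if, for all $i\ne j$,

$$\#\{\text{walls inside }\Gamma_i\}<\rho^{2h-\lambda_i}\qquad\text{and}\qquad c_{ij}(\Gamma)<\rho^{2h-\lambda_i-\lambda_j}.$$

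The whole grid has rank $0$. If $\lambda_i\ge h$, then $|\Gamma_i|\le M$. If $\lambda_i+\lambda_j\ge2h$, then no box cuts both $\Gamma_i$ and $\Gamma_j$.

**Lemma 5.** In time $\tilde O(\rho)$, a cell of rank $\lambda$ can be split along dimension $i$ into at most $d\rho$ cells whose rank is $\lambda$ with $\lambda_i$ increased by one.

**The Search Tree.** A node has a level $\ell$, a cell $\Gamma$ of rank $\lambda$, and a set $H$ of *open* dimensions. The other dimensions are *closed*. The node serves queries that contain all of $\Gamma_j$ in every closed dimension $j$. The root has level $0$, the whole grid as its cell, and $H=\mathcal F$.

To expand a node, apply Lemma 5 along each open dimension in turn. For every resulting cell $\Gamma'$ and every $H'$ with $H\setminus\mathcal S\subseteq H'\subseteq H$, create a child $(\Gamma',H')$ of level $\ell+1$. Thus open dimensions have $\lambda_i=\ell$. Closed dimensions belong to $\mathcal S$ and have $\lambda_j\le\ell$. The *excess* of a node is

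$$e=\sum_{j\notin H}(2h-\ell-\lambda_j)_+ .$$

A node is *terminal*, and is not expanded, if $\ell\ge h$ and $e\le2ht$. Every node of level $2h$ is terminal.

**Tables.** Consider a node of level $\ell\ge h$. A box is *active* if it cuts an open side of $\Gamma$, and *passive* otherwise. Since $2\ell\ge2h$, an active box cuts exactly one open side.

Divide every closed side of $\Gamma$ at the walls of the active boxes. This partitions $\Gamma$ into *blocks*. A closed side $\Gamma_j$ has at most $\sum_{i\in H}c_{ij}(\Gamma)$ such walls inside it, so there are at most $d^d\rho^e$ blocks. For each block $Z$ we store

$$T(Z)=\max_{(x_j)_{j\notin H}\,\in\,\prod_{j\notin H}Z_j}\Big(\sum_{j\notin H}u_j(x_j)+\sum_{b\text{ passive},\ b\ni x}w_b\Big).$$

Here the open coordinates of $x$ are fixed anywhere in $\Gamma$. Their choice does not matter, because passive boxes cut no open side.

**Lemma 6.** At a node of level at least $h$, let $Q\subseteq\Gamma$ be a cell with $Q_j=\Gamma_j$ for all closed $j$. Choose a point $z_Z$ in each block $Z$. Then

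$$\mathsf{Max}(Q)=\max_Z\Big(T(Z)+\sum_{i\in H}\mathsf{Line}_i(\Gamma_i,Q_i;z_Z)\Big).$$

As the open sides shrink, fewer boxes remain active and the blocks merge. This lets us compute each table from that of its parent.

**Lemma 7.** The table of a node of level $h$ and excess $e$ can be computed in time $\rho^en^{o(1)}$. Given the table of a node of level at least $h$ and excess $e$, the tables of all its children can be computed in time $\rho^en^{o(1)}$.

**Theorem 8.** Fix $d\ge2$, $1\le k\le d$ and a rational $0\le t<k/2$. A DTE with $n$ leaves and a set $\mathcal S$ of $k$ features can be preprocessed deterministically in time $n^{\pi+o(1)}$. Afterwards, the maximum and minimum scores on any axis-parallel box whose sides outside $\mathcal S$ are points can be found in time $n^{t+o(1)}$. This gives a combinatorial (max,+) monitor with these bounds.

*Proof.* We treat the maximum. For the minimum, negate the leaf values.

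*Queries.* Given $R$, start at the root. At a nonterminal node, for each child cell $\Gamma'$ that meets $R$, visit the child with

$$H'=\{i\in H: i\notin\mathcal S\ \text{ or }\ \Gamma'_i\not\subseteq R_i\}.$$

Every visited node has $\Gamma_j\subseteq R_j$ in its closed dimensions. The cells $R\cap\Gamma$ of the visited terminal nodes partition $R$. Evaluate each by Lemma 6 and take the maximum. Each evaluation takes time $\tilde O(\rho^{2ht})=n^{t+o(1)}$.

In a split along dimension $i$, that dimension stays open only in pieces that contain an endpoint of $R_i$, and there are at most two of these. A dimension closes at most once on a path. A visited path is therefore determined by its length and, for each dimension, the level at which it closes (if it does), the piece chosen then, and one bit for each earlier split. There are at most $(2h+1)\big((2h+1)\,d\rho\,2^{2h}\big)^d=n^{o(1)}$ such paths. Each node has $n^{o(1)}$ children, so the latency is $n^{t+o(1)}$.

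*Preprocessing.* Call $(\ell,H,\lambda)$ the *type* of a node, and let $|\lambda|=\sum_i\lambda_i$. There are $n^{o(1)}$ types. A type determines the open dimensions of all ancestors, since a closed dimension $j$ was open exactly at the levels below $\lambda_j$. Each type thus has at most $(d\rho)^{|\lambda|}=\rho^{|\lambda|}n^{o(1)}$ nodes.

Below level $h$ we have $|\lambda|\le dh$, and at level $h$ we have $|\lambda|+e=dh$. By Lemmas 5 and 7, building these levels and the tables of level $h$ takes time $\rho^{dh}n^{o(1)}=n^{d/2+o(1)}$.

Charge all remaining work to the nonterminal nodes of levels $\ell\ge h$. The nodes of one type are charged $\rho^{|\lambda|+e}n^{o(1)}$ in total. Put $\nu=(2h-\ell)/(2h)\le1/2$, and let $q\le k$ be the number of closed dimensions with $\lambda_j<2h-\ell$. Since the type is nonterminal,

$$2ht<e\le q\,(2h-\ell),$$

so $q\ge1$ and $\nu>t/q$. Each of these $q$ dimensions contributes exactly $2h-\ell$ to $|\lambda|+e$. Every other dimension contributes at most $\ell$. By Lemma 1,

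$$|\lambda|+e\le q(2h-\ell)+(d-q)\ell=2h\,\psi(q,\nu)\le2h\pi .$$

The total time is therefore $n^{\pi+o(1)}$.

Finally, every choice made in computing $\mathsf{Max}(R)$ depends only on the walls and on $R$. Weights are combined only by maxima and sums, as Definition 2 requires. □

**Corollary 9.** Let $d\ge2$ be fixed and $\mathcal S=\mathcal F$. Preprocessing in time $n^{d-1+o(1)}$ gives latency $n^{o(1)}$. Preprocessing in time $n^{d/2+o(1)}$ gives latency $n^{(\lceil d/2\rceil-1)/2+o(1)}$. In particular, $n^{(d+1)/4}$ inputs can be monitored online in total time $n^{d/2+o(1)}$.

*Proof.* For $t=0$, the maximum in $\pi$ is attained at $q=1$. For $2t=\lceil d/2\rceil-1$, no integer satisfies $2t<q<d/2$, so $\pi=d/2$. This value of $t$ is at most $(d-1)/4$. □

For $t\ge\max(1,k/2)$, no preprocessing is needed: fix the features outside $\mathcal S$ and solve the weighted depth problem from scratch. Only the case $k=1$, $1/2\le t<1$ remains, and the next result covers it. Its proof is in Appendix A.

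**Proposition 10.** Fix $d\ge2$, $k=1$ and a rational $0\le t<1$. For (max,+) monitors of latency $n^{t+o(1)}$, the optimal exponents of preprocessing and of memory both equal $1+(d-2)(1-t)$.

## 6 TWO APPLICATIONS OF THE MONITOR

**Explaining Every Input.** A *contrastive explanation* of $v$ is a minimal set $\mathcal S'$ such that $\mathcal E$ is locally $(0,\mathcal S',\infty)$-sensitive at $v$. An *abductive explanation* is a minimal set $\mathcal A$ such that $\mathcal E$ is not locally $(0,\mathcal F\setminus\mathcal A,\infty)$-sensitive at $v$.

**Corollary 11.** Within the bounds of Theorem 8, the monitor can accept $g$, $\varepsilon$ and a subset of $\mathcal S$ with each input, and can return a witness with each alarm. If $\mathcal S=\mathcal F$, it can also list all contrastive and abductive explanations of each input.

*Proof.* All these neighbourhoods are valid queries. To find a witness, repeatedly halve the query cell, keeping a half with the same extreme score. This takes $O(\log n)$ queries. To list the explanations, query all $2^d=O(1)$ sets of features. □

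**Range Queries for Klee's Measure.** Klee's measure problem asks for the volume of a union of boxes. Our structure solves its range query version.

**Corollary 12.** Fix $d\ge2$ and a rational $0\le t<d/2$. Any $n$ axis-parallel boxes in $\mathbb R^d$ can be preprocessed in time $n^{\pi(d,d,t)+o(1)}$, so that the volume of their union inside a bounded query box can be found in time $n^{t+o(1)}$.

*Proof.* Every maximum in the construction ranges over a partition, and every sum counts each weight once. The construction is therefore valid over any commutative semiring. Replace $(\max,+)$ by $(+,\times)$, set every $w_b=0$, and let $u_i(\xi)$ be the length of position $\xi$, taken as $1$ for an unbounded position. A query on bounded positions now returns the uncovered volume.

Each side of a real query box consists of a run of whole positions and at most two partial ones. Evaluate the at most $3^d$ combinations separately, rescaling for the partial positions. Subtract the total from the volume of the query box. □

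## 7 CONCLUSION

For a fixed number of features, we have determined the optimal preprocessing exponent of (max,+) monitors at every latency. For $d\ge3$ and $t<k/2$, the same exponent is conditionally optimal for all combinatorial monitors. The answer depends sharply on which features may vary. If all do, polynomially many inputs can be checked for the asymptotic price of one. If only $k\ge2$ do, any polynomial improvement over checking each input from scratch costs these monitors at least $n^{d/2-o(1)}$ preprocessing, however small $k$ is.

These are worst-case asymptotic results, and we have not implemented the monitor. We leave open the optimal memory when $\lfloor2t\rfloor+1>d/2$, and the trade-off for algorithms that use fast matrix multiplication.

## A MISSING PROOFS

### A.1 Proof of Theorem 2

Use the layout of Section 4. Context values $a_i$ have $L$ bits and search values $y_j$ have $r$ bits, most significant bit first. We require $1\le r\le L$, and $r\le L/2$ if $q\ge2$. The DTE has the following terms, each weighted by its own variable.

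- For each context feature $i$, search feature $j$, length $s\in\{1,\dots,r\}$, and strings $\alpha\in\{0,1\}^{L-s}$ and $\beta\in\{0,1\}^s$, one term applies when $a_i$ begins with $\alpha$ and $y_j$ begins with $\beta$. Its variable has *scale* $s$.
- For each pair of search features and each pair of their values, one term applies when they take these values.

A prefix specifies an interval, so this is a DTE of depth two with $n=O(L2^L)$ leaves. Its leaf values are zero or signed variables. Let $w$ be the vector of variables, and let $\varphi(a,y)$ be the $0/1$ vector of the terms that apply at $(a,y)$. Put $A_a=\{\varphi(a,y):y\in\{0,1\}^{qr}\}$. The query program for $v_a$ computes $\max_{\zeta\in A_a}\langle\zeta,w\rangle$.

**Lemma 13.** For fixed $a$, the sum $\varphi(a,y)+\varphi(a,y')$ determines the multiset $\{y,y'\}$.

*Proof.* If $q=1$, then $p\ge1$, and the variables of scale $r$ reveal the multiset. If $q\ge2$, the sum reveals the multiset $\{(y_j,y_{j'}),(y'_j,y'_{j'})\}$ for all $j\ne j'$. If each of these has a repeated element, then $y=y'$ and it is determined. Otherwise, choose $j$ with $y_j\ne y'_j$. The value of coordinate $j$ tells us how to distribute all other coordinates between the two vectors. □

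Fix a (max,+) monitor. Whether a gate equals $-\infty$ does not depend on $w$, so we can eliminate such gates without increasing any cost. Every gate $G$ then computes $\max_{\zeta\in X_G}\langle\zeta,w\rangle$ for a nonempty finite set $X_G$ of integer vectors. This set is a singleton for a linear combination, the union of the operands' sets for a maximum, and their Minkowski sum for a sum.

Call $G$ *proper* if $|X_G|\ge2$. A proper gate *fits* $a$ if some translate $X_G+c$ is contained in $A_a$. This translate is unique. Indeed, if $c'$ also works and $\zeta\ne\zeta'$ lie in $X_G$, then

$$(\zeta+c)+(\zeta'+c')=(\zeta+c')+(\zeta'+c),$$

and Lemma 13 forces $c=c'$. We may thus define $Y(G,a)=\{y:\varphi(a,y)\in X_G+c\}$.

**Lemma 14.** Suppose that $p\ge1$ and that $G$ fits some context. Let $s=s(G)$ be the least scale of a variable on which two vectors of $X_G$ differ. Then $G$ fits at most $2^{ps}$ contexts, and $|Y(G,a)|\le2^{q(r-s+1)}$ for each of them.

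*Proof.* The vectors $\varphi(a,y)$ and $\varphi(a,y')$ differ at scale $s'$ exactly when some $y_j$ and $y'_j$ differ within their first $s'$ bits. Hence $s$ exists, and all members of $Y(G,a)$ agree on the first $s-1$ bits of every coordinate. This gives the second bound.

Fix two vectors of $X_G$ that differ on a variable of scale $s$, belonging to search feature $j$. If $G$ fits $a$, their difference is $\varphi(a,y)-\varphi(a,y')$, where $y_j$ and $y'_j$ differ within their first $s$ bits. For every context feature $i$, this difference is nonzero on some variable of scale $s$ for the pair $(i,j)$. The string $\alpha$ of every such variable is the prefix of $a_i$. The fixed difference therefore determines the first $L-s$ bits of every $a_i$. □

**Lemma 15.** Suppose that the latency $\tau$ satisfies $8\tau\le2^{qr}$. Then:

(i) the preprocessing is at least $2^{p(L-r)+qr}/4$;

(ii) if $p\ge q$, the memory is at least $2^{pL-p-1}\,(4\tau)^{-(p-q)/q}$.

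*Proof.* Fix $a$, and let $X$ be the set of the last gate of the query program for $v_a$. The sets $X$ and $A_a$ give the same maximum for every real $w$, so they have the same convex hull. Since $A_a$ consists of $0/1$ vectors, all its members are vertices of this hull, and the hull has no other integer points. Hence $X=A_a$.

Consider the gates on which the last gate depends, in both programs. Working backwards shows that each of their sets has a translate in $A_a$, so the proper ones fit $a$. They behave as follows.

- A proper sum gate has exactly one proper operand, and has the same set $Y$ as that operand. Otherwise, take $\zeta\ne\zeta'$ from one operand and $\eta\ne\eta'$ from the other. After translation into $A_a$, the identity $(\zeta+\eta)+(\zeta'+\eta')=(\zeta+\eta')+(\zeta'+\eta)$ contradicts Lemma 13.
- The set $Y$ of a proper maximum gate is the union of the sets $Y$ of its proper operands and of at most two points from its singleton operands. We say that the gate *introduces* the latter points.

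The last gate has all $2^{qr}$ search points in its set $Y$. The gates of the query program introduce at most $2\tau\le2^{qr}/4$ of them. Every other point lies in $Y(G,a)$ for one of the at most $\tau$ proper stored gates $G$ that are read and fit $a$. Such a point is introduced by a preprocessing gate that fits $a$.

(i) At least $2^{qr}/4$ preprocessing gates fit each of the $2^{pL}$ contexts. A gate fits at most $2^{pr}$ contexts, by Lemma 14 if $p\ge1$ and trivially if $p=0$. Dividing gives the bound.

(ii) The stored gates that are read and have $|Y(G,a)|<2^{qr}/(4\tau)$ cover at most a quarter of the search points. So at least half of all $2^{pL+qr}$ pairs $(a,y)$ satisfy $y\in Y(G,a)$ for a stored gate $G$ with $|Y(G,a)|\ge2^{qr}/(4\tau)$. By Lemma 14, such a gate has $2^{q(s-1)}\le4\tau$, where $s=s(G)$. The number of pairs that it covers is at most

$$2^{ps}\cdot2^{q(r-s+1)}=2^{p+qr}\,2^{(p-q)(s-1)}\le2^{p+qr}\,(4\tau)^{(p-q)/q}.$$

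Dividing again gives the bound. □

*Proof of Theorem 2.* Take $L$ even and $r=L/2$, so that $2^L=n^{1-o(1)}$. Other values of $n$ are obtained by adding trees of value zero. If $q>2t$ and $\tau\le n^{t+o(1)}$, then Lemma 15 applies for all large $n$.

With $q=k$, part (i) gives preprocessing at least $2^{dL/2}/4=n^{d/2-o(1)}$. If $\lfloor2t\rfloor+1>d/2$, then $\pi=d/2$ and we are done.

Otherwise, the maximum defining $\pi$ is attained at some $q$ with $2t<q\le\min(k,d/2)$. For this $q$ we have $p\ge q$, and part (ii) bounds the memory exponent from below by

$$d-q-\frac{t(d-2q)}q=\frac d2+\frac{(d-2q)(q-2t)}{2q}=\pi .$$

The preprocessing is at least the memory. □

### A.2 Proofs from Section 5

*Proof of Lemma 4.* If $J\subseteq I$ is partitioned into intervals $D$, then

$$\mathsf{Line}_i(I,J;z)=\max_D\big(\mathsf{Line}_i(D,D;z)+\mathsf{Cov}_i(I,D;z)\big).\tag{1}$$

Indeed, a box that cuts $D$ also cuts $I$. A box that cuts $I$ but not $D$ contributes on all of $D$ or on none of it.

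Build a balanced binary tree of intervals on dimension $i$. Fewer than $|D|$ boxes cut an interval $D$, and their walls divide each other axis into at most $2|D|$ parts. The value $\mathsf{Line}_i(D,D;z)$ depends only on the parts that contain the coordinates of $z$. Tabulate it for all tree intervals with $|D|\le M$. The number of entries is at most

$$\sum_D(2|D|)^{d-1}\le2^{d-1}M^{d-2}\sum_D|D|=\tilde O(nM^{d-2}).$$

For $D=\{\xi\}$ the entry is $u_i(\xi)$. Every other entry is computed in time $\tilde O(1)$ by applying (1) to the two children of $D$, whose entries are found by binary search. To answer a query, partition $J$ into $O(\log n)$ tree intervals and apply (1). □

*Proof of Lemma 5.* Consider $d$ multisets of walls inside $\Gamma_i$. The first contains each wall once. For each $j\ne i$, another contains each wall once for every pair counted by $c_{ij}(\Gamma)$ to which it belongs.

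For each nonempty multiset, of size $m$, split $\Gamma_i$ at its elements of order $\lceil sm/\rho\rceil$, for $s=1,\dots,\rho-1$. These are found by binary search with range counting. A wall at which we split is inside no piece, so each piece has at most $m/\rho$ elements of the multiset inside it. All counts involving dimension $i$ thus fall by a factor of at least $\rho$, and the other counts are unchanged. There are at most $d(\rho-1)+1\le d\rho$ pieces. □

*Proof of Lemma 6.* Fix a block $Z$. An active box that cuts the open side $\Gamma_i$ cuts no other side of $Z$. Whether it contains a point $x\in Z$ therefore depends only on $x_i$, and its other conditions can be tested at $z_Z$. Whether a passive box contains $x$ depends only on the closed coordinates.

On $Z\cap Q$, the objective is thus the sum of one function of the closed coordinates and one function of each open coordinate. These are maximized independently. Their maxima are $T(Z)$ and $\mathsf{Line}_i(\Gamma_i,Q_i;z_Z)$. The cells $Z\cap Q$ partition $Q$. □

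*Proof of Lemma 7.* The walls that define the blocks are listed by range reporting in time $\tilde O(\rho^e)$. Blocks are located by binary search.

*Level $h$.* Use Lemma 5 to split $\Gamma$ along its closed dimensions until all pieces have rank $(h,\dots,h)$. This gives at most $(d\rho)^e=\rho^en^{o(1)}$ cells $\Delta$, with the same open sides as $\Gamma$. No box cuts two sides of $\Delta$. In particular, no active box cuts a closed side of $\Delta$, so $\Delta$ lies in one block.

A passive box that meets $\Delta$ either contains it or cuts exactly one of its closed sides. Conversely, every box of these two kinds is passive. For any $z\in\Delta$, the expression defining $T$ therefore has maximum

$$\sum_{b\supseteq\Delta}w_b+\sum_{j\notin H}\mathsf{Line}_j(\Delta_j,\Delta_j;z)$$

on $\Delta$. This takes time $\tilde O(1)$ to evaluate, because $|\Delta_j|\le M$. The entry $T(Z)$ is the maximum of these values over the cells $\Delta\subseteq Z$.

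*Children.* Let $(\Gamma',H')$ be a child of $(\Gamma,H)$. A box that is active in the child cuts $\Gamma_i$ for some $i\in H'$. It is thus active in the parent, and it cuts no side $\Gamma_j$ with $j\in H\setminus H'$. Consequently, for each block $Z$ of the parent, the cell $Z\cap\Gamma'$ lies in one block $Z'$ of the child.

The passive boxes of the child fall into three disjoint groups:

- the passive boxes of the parent;
- the boxes that cut $\Gamma_i$ for some $i\in H\setminus H'$;
- the boxes that cut $\Gamma_i$ but not $\Gamma'_i$, for some $i\in H'$.

On $Z\cap\Gamma'$, the first group depends only on the coordinates outside $H$. A box of the second group depends only on its coordinate $i$. The third group is constant. The child's table is therefore

$$T'(Z')=\max_{Z:\ Z\cap\Gamma'\subseteq Z'}\Big(T(Z)+\sum_{i\in H\setminus H'}\mathsf{Line}_i(\Gamma_i,\Gamma'_i;z_Z)+\sum_{i\in H'}\mathsf{Cov}_i(\Gamma_i,\Gamma'_i;z_Z)\Big).$$

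One pass over the parent's blocks computes it in time $\tilde O(\rho^e)$. There are at most $(2d\rho)^d=n^{o(1)}$ children. □

*Proof of Proposition 10.* Let $\mathcal S=\{i\}$. Apply Lemma 4 with $M=\lceil n^{1-t}\rceil$, which takes time $\tilde O(n^{1+(d-2)(1-t)})$. Every box cuts the whole axis $I=\{1,\dots,N\}$. Given the cell $R$ of a neighbourhood, partition $R_i$ into $O(n^t)$ intervals $J$ of length at most $M$. The maximum score is $\max_J\mathsf{Line}_i(I,J;z)$, for any $z\in R$.

For the lower bound, apply Lemma 15(ii) with $q=1$, $p=d-1$ and $r=L$. Its hypothesis holds for large $n$, because $t<1$. The memory exponent, and hence the preprocessing exponent, is at least $(d-1)-t(d-2)=1+(d-2)(1-t)$. □
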